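# Forcing Terms, Dimension, and the R-Order of the Modified Newton-PAGSOR Method for Holomorphic Systems with Complex Symmetric Jacobian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

On structured systems the modified Newton method can converge much faster than a single step suggests. We ask how accurate the inner iteration of the modified Newton-PAGSOR (MN-PAGSOR) method must be to keep this speed. Let $F$ be holomorphic near a nonsingular root in $\mathbb C^n$, and let $\lambda$ be the growth rate of the vanishing orders of the iterates of the exact method. If the inner iteration converges and the forcing terms are $O(\|F(u_k)\|^s)$ with $s\geqslant1$, we prove that the local R-order is at least $\min\{\lambda,\mu\}$, where $\mu\geqslant 3$ solves $(\mu-3)(1+\mu+\cdots+\mu^{n-1})=s-1$. This follows from a perturbation theorem for general holomorphic iterations, which is best possible in that class in every dimension. Dependence on $n$ is unavoidable for PAGSOR itself. For every even $n\geqslant4$ we construct a quadratic complex symmetric system on which the exact method terminates finitely, whereas for each $s>1$ MN-PAGSOR, with suitable parameters and starting points, has R-order at most $3+3^{1-n/2}(s-1)$.

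**Keywords** Modified Newton-PAGSOR method · Complex symmetric Jacobian matrix · Forcing term · R-order · Attraction rate

**Mathematics Subject Classification** 65H10 · 65F10 · 32H50

## 1 Introduction

Consider the nonlinear system

$$F(u)=0,\tag{1}$$

where $F:\mathbb D\subset\mathbb C^n\to\mathbb C^n$ is holomorphic near a root, which we place at the origin. Its Jacobian matrix is $F'(u)=W(u)+\mathrm iT(u)$, with $W(u)$ and $T(u)$ real symmetric, $W(0)$ positive definite, and $T(0)$ positive semi-definite. The Newton method and the modified Newton method [6, 18] iterate, respectively, the maps

$$N(u)=u-F'(u)^{-1}F(u),\qquad M(u)=N(u)-F'(u)^{-1}F(N(u)).\tag{2}$$

For large $n$, the linear systems in (2) are solved by an inner iteration, which stops when the relative residual falls below a forcing term.

One family of inner iterations descends from the generalized successive overrelaxation (GSOR) method [3]. For complex symmetric matrices it was accelerated in [8] and preconditioned in [11], and Huang et al. [12] combined both devices in the PAGSOR method. Following the Newton-HSS method [2] and its two-step successors [16, 19], Ma, Wu, and Song [13] used PAGSOR inside the modified Newton method. Their motivation is that the exact outer method has R-order at least three. Their theorem gives linear convergence of the resulting MN-PAGSOR method.

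This raises a question: *which forcing terms preserve the order that the exact method has on a given system?* Let $c_k$ be the vanishing order of the $k$th iterate $M^k$ at the root, and put $\lambda=\lim c_k^{1/k}$. Forcing terms $O(\|F(u_k)\|^s)$, $s\geqslant1$, perturb one outer step by $O(\|u_k\|^{s+2})$. A one-step argument of the kind used by Dembo, Eisenstat, and Steihaug [7] (see also [4]) therefore gives the order $\min\{c_1,s+2\}$. This settles the generic case, in which $\lambda=c_1=3$. On structured systems, however, $\lambda$ can exceed $c_1$, and we shall meet one with $c_1=3$ and $\lambda=\infty$. The natural guess is then $\min\{\lambda,s+2\}$.

We show that this guess is false and that the answer depends on the dimension. Provided the inner iteration converges, an order $\mu\in[3,\lambda]$ is preserved whenever

$$s\geqslant1+(\mu-3)(1+\mu+\cdots+\mu^{n-1}).\tag{3}$$

Condition (3) comes from a theorem on perturbed holomorphic iterations that is sharp in every dimension. Conversely, for MN-PAGSOR on complex symmetric systems, an exponent $s$ that guarantees a fixed order $\mu>3$ must grow exponentially with $n$. We do not determine the exact worst case for this smaller class.

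The number $\lambda$ is known in complex dynamics as the asymptotic attraction rate. For dominant germs in dimension two, Favre and Jonsson [9] proved that $c_k\geqslant\delta\lambda^k$ for some $\delta>0$, and Gignac and Ruggiero [10] showed that $c_k$ eventually satisfies a linear recurrence. As a by-product we obtain the optimal constant $\delta=\lambda^{1-n}$ in every dimension, for $1<\lambda<\infty$. The use of valuations to study $c_k$ comes from [9], and our dimension count is a form of Abhyankar's inequality [1], which also underlies [5]. Our valuation is built directly from the errors of the inexact iteration, and the proofs use no results from these papers.

Section 2 recalls the method. Section 3 proves the convergence theorems, Sect. 4 gives the examples that establish their sharpness, and Sect. 5 concludes.

## 2 The Modified Newton-PAGSOR Method

### 2.1 The PAGSOR Iteration

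To solve $(W+\mathrm iT)(x+\mathrm iy)=b$, choose real $\alpha,\beta$ and $\omega>0$, and set

$$\widetilde W+\mathrm i\widetilde T=(\omega-\mathrm i)(W+\mathrm iT),\qquad \widetilde b=(\omega-\mathrm i)b.$$

One PAGSOR sweep [12] is

$$\begin{cases}\widetilde Wx_{l+1}=(1-\alpha)\widetilde Wx_l+\alpha\widetilde Ty_l+\alpha\operatorname{Re}\widetilde b,\\ \widetilde Wy_{l+1}=(1-\beta)\widetilde Wy_l-\beta\widetilde Tx_{l+1}+\beta\operatorname{Im}\widetilde b.\end{cases}\tag{4}$$

A sweep applies a real-linear map to the error. We call this map $Q(u)$ when the coefficient matrix is $F'(u)$.

### 2.2 The Outer Iteration

**Algorithm 1** (MN-PAGSOR [13]) Given $u_0$ and positive forcing terms $\sigma_k,\widetilde\sigma_k$, repeat the following steps while $F(u_k)\neq0$.

1. Apply (4), starting from zero, to $F'(u_k)d=-F(u_k)$ until
$$\|F(u_k)+F'(u_k)d\|_2\leqslant\sigma_k\|F(u_k)\|_2.$$
Set $u_{k+1/2}=u_k+d$.
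2. Apply (4), starting from zero, to $F'(u_k)h=-F(u_{k+1/2})$ until
$$\|F(u_{k+1/2})+F'(u_k)h\|_2\leqslant\widetilde\sigma_k\|F(u_{k+1/2})\|_2.$$
Set $u_{k+1}=u_{k+1/2}+h$.

Omitting Step 2 and setting $u_{k+1}=u_{k+1/2}$ gives the *Newton-PAGSOR method*. A sequence that reaches the root is continued by zeros.

## 3 Local Convergence Order of the MN-PAGSOR Method

From now on $\|\cdot\|$ is the maximum norm, and $\operatorname{ord}h$ is the least degree of a monomial in the Taylor series of $h$ at $0$, with $\operatorname{ord}0=\infty$. For a vector we take the minimum over its components.

**Definition 1** (cf. [15]) The *R-order* of a sequence $u_k\to0$ is
$$\liminf_{k\to\infty}\big(\ln(1/\|u_k\|)\big)^{1/k}.$$

**Definition 2** Let $\Psi$ be a holomorphic map defined near $0\in\mathbb C^n$, with values in $\mathbb C^n$ and $\Psi(0)=0$. Put $c_k=\operatorname{ord}\Psi^k$. The *asymptotic order* of $\Psi$ is

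$$\lambda=\lambda(\Psi)=\lim_{k\to\infty}c_k^{1/k}=\sup_{k\geqslant1}c_k^{1/k}\in[1,\infty].$$

The limit exists and equals the supremum because $c_{j+k}\geqslant c_jc_k$. For $D>1$, let $R(D)$ be the infimum of the R-orders of all sequences $u_k\to0$ that satisfy, for some $K$,

$$\|u_{k+1}-\Psi(u_k)\|\leqslant K\|u_k\|^D,\qquad k=0,1,\cdots.\tag{5}$$

**Assumption 1** The map $\Psi$ is as in Definition 2, $\lambda>1$, and $q$ is an integer with $1\leqslant q\leqslant c_1$.

For $m\geqslant1$ and $\mu\geqslant q$, define

$$p_m(\mu)=\mu^m-(q-1)(\mu+\cdots+\mu^{m-1})=q+(\mu-q)(1+\mu+\cdots+\mu^{m-1}).\tag{6}$$

It is nondecreasing in $m$ and strictly increasing in $\mu$, and $p_m(q)=q$.

We treat the errors as independent variables $\xi_0,\xi_1,\cdots\in\mathbb C^n$ and define power series

$$U_0=\xi_0,\qquad U_{k+1}=\Psi(U_k)+\xi_{k+1}.\tag{7}$$

Give each component of $\xi_j$ the weight $\mu^j$. The weight of a monomial is the sum of the weights of its factors, and $\operatorname{wt}$ denotes the least weight of a monomial in a series or vector of series. Setting some variables equal to zero cannot decrease $\operatorname{wt}$.

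**Lemma 1** *Under Assumption 1, every real $\mu$ with $q\leqslant\mu\leqslant\lambda$ satisfies*

$$\operatorname{wt}U_k\geqslant\frac{\mu^{k+1}}{p_n(\mu)},\qquad k=0,1,\cdots.$$

*Proof* For $\mu=q$ the claim is $\operatorname{wt}U_k\geqslant q^k$, which follows by induction. The weight of each monomial is continuous in $\mu$, so it remains to treat $q<\mu<\lambda$.

(i) *A limiting valuation.* For a function $h$ holomorphic near $0$, put

$$\nu_k(h)=\mu^{-k}\operatorname{wt}h(U_k).$$

Setting $\xi_0=0$ turns $U_{k+1}$ into $U_k(\xi_1,\cdots,\xi_{k+1})$, in which all weights are multiplied by $\mu$. Hence $\nu_{k+1}(h)\leqslant\nu_k(h)$. The limit $\nu(h)$ satisfies

$$\nu(gh)=\nu(g)+\nu(h),\qquad \nu(g+h)\geqslant\min\{\nu(g),\nu(h)\},\qquad 0\leqslant\nu(h)\leqslant\operatorname{ord}h.$$

As usual, the second relation is an equality when $\nu(g)\neq\nu(h)$. Setting $\xi_{k+1}=0$ instead gives $\nu_k(h\circ\Psi)\geqslant\mu\nu_{k+1}(h)$, and therefore

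$$\nu(h\circ\Psi)\geqslant\mu\nu(h).\tag{8}$$

The numbers $\gamma_k=\mu^{-k}\operatorname{wt}U_k$ are nonincreasing, with $\gamma_0=1$. Call their limit $\gamma$, and choose $j\geqslant1$ with $c_j\geqslant\mu^j$. Every monomial of $U_{k+j}-\Psi^j(U_k)$ contains a component of one of $\xi_{k+1},\cdots,\xi_{k+j}$. Thus $\gamma_{k+j}\geqslant\min\{\gamma_k,\mu^{1-j}\}$, and so $\gamma>0$. Since $\operatorname{wt}U_k\geqslant\gamma\mu^k$ for all $k$,

$$\nu(h)\geqslant\gamma\operatorname{ord}h.\tag{9}$$

(ii) *Inequality* (8) *becomes strict within $n$ steps.* We claim that

$$\nu(h\circ\Psi^n)>\mu^n\nu(h)\qquad\text{if }h\not\equiv0\text{ and }h(0)=0.\tag{10}$$

Put $h_j=h\circ\Psi^j$. The sequence $\mu^{-j}\nu(h_j)$ is nondecreasing by (8). It tends to infinity, because $\nu(h_j)\geqslant\gamma c_j$ and $\mu<\lambda$. Let $J$ be the last index with $\nu(h_J)=\mu^J\nu(h)$. We must show that $J<n$.

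Give indeterminates $X_0,\cdots,X_J$ the weights $\nu(h),\mu\nu(h),\cdots,\mu^J\nu(h)$. Call a nonzero polynomial $P$ a *relation* if all its monomials have the same weight $t$ and $\nu(P(h_0,\cdots,h_J))>t$.

Suppose that a relation exists. Choose one of the form $P(X_l,\cdots,X_J)$ with $l\leqslant J$ maximal. After division by a power of $X_J$, we may assume that $X_J$ does not divide $P$. A nonzero constant is not a relation, so $l<J$. By (8),

$$\nu\big(P(h_{l+1},\cdots,h_{J+1})\big)>\mu t.$$

Each term containing $h_{J+1}$ has value greater than $\mu t$, by the choice of $J$. Removing these terms shows that the nonzero polynomial $P(X_{l+1},\cdots,X_J,0)$ is a relation of weight $\mu t$. This contradicts the maximality of $l$.

There are therefore no relations. Splitting a nonzero polynomial $P$ into parts of equal weight, we see that $\nu(P(h_0,\cdots,h_J))$ is the least weight of a monomial of $P$. If $\deg P\leqslant L$, then (9) gives

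$$\operatorname{ord}P(h_0,\cdots,h_J)\leqslant CL,\qquad C=\mu^J\nu(h)/\gamma.$$

Substitution followed by truncation thus embeds the polynomials of degree at most $L$ in $J+1$ variables linearly into those of degree at most $CL$ in $n$ variables. Comparing dimensions as $L\to\infty$ gives $J+1\leqslant n$. This proves (10).

(iii) *The bound on $\gamma$.* Apply (10) to the coordinate functions and use $\nu_k\geqslant\nu$. We obtain a number $\gamma'>\gamma$ with

$$\operatorname{wt}\Psi^n(U_k)\geqslant\gamma'\mu^{k+n}\qquad\text{for all }k.\tag{11}$$

Fix $k$ and put $\Delta_j=U_{k+j}-\Psi^j(U_k)$, so that $\Delta_1=\xi_{k+1}$. Both $U_{k+j}$ and $\Psi^j(U_k)$ have weight at least $\gamma\mu^{k+j}$. Moreover, $\Psi(a)-\Psi(b)=B(a,b)(a-b)$ for a holomorphic matrix $B$ with $\operatorname{ord}B\geqslant q-1$. Hence

$$\operatorname{wt}\Delta_{j+1}\geqslant\min\{\mu^{k+j+1},\ \operatorname{wt}\Delta_j+(q-1)\gamma\mu^{k+j}\},$$

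and by induction

$$\mu^{-k}\operatorname{wt}\Delta_n\geqslant\Gamma:=\min_{1\leqslant j\leqslant n}\{\mu^j+(q-1)\gamma(\mu^j+\cdots+\mu^{n-1})\},$$

where the last sum is empty for $j=n$. Together with (11), this gives $\gamma_{k+n}\mu^n\geqslant\min\{\gamma'\mu^n,\Gamma\}$. Let $k\to\infty$. Since $\gamma'>\gamma$, we get $\gamma\mu^n\geqslant\Gamma$.

Take an index $j$ attaining $\Gamma$ and divide by $\mu^{j-1}$. The result is $\gamma p_{n-j+1}(\mu)\geqslant\mu$. Hence $\gamma\geqslant\mu/p_n(\mu)$, as required. ∎

**Theorem 1** *Under Assumption 1, let $D\geqslant q$ and $D>1$. Let $\mu_D\geqslant q$ solve $p_n(\mu_D)=D$, and put $\mu=\min\{\lambda,\mu_D\}$. For each $K$ there is a constant $C$ such that every sequence satisfying (5) with $u_0$ sufficiently small obeys*

$$\|u_k\|\leqslant(C\|u_0\|)^{\mu^{k+1}/p_n(\mu)}.\tag{12}$$

*Moreover,*

$$\min\{\lambda,\mu_D\}\leqslant R(D)\leqslant\min\{\lambda,D\}.\tag{13}$$

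*In particular, $\lambda=\sup_DR(D)$. If $\lambda<\infty$, then $R(D)=\lambda$ for all $D\geqslant p_n(\lambda)$.*

*Proof* Since $\lambda>1$, some $c_j$ exceeds one, so $\Psi'(0)$ is nilpotent. After a linear change of variables we may assume $\|\Psi'(0)\|\leqslant1/4$. Choose $r$ so small that $K(2r)^D\leqslant r$, that $\Psi$ is holomorphic on a neighborhood of $\{\|u\|\leqslant2r\}$, and that $\|\Psi(u)\|\leqslant\|u\|/2$ there. On the polydisc $\max_j\|\xi_j\|\leqslant r$, the series $U_k$ then converges absolutely and $\|U_k\|\leqslant2r$.

Put $\delta=\mu/p_n(\mu)$. For $0<\theta<1$ we have the weighted Schwarz inequality

$$\|\xi_j\|\leqslant r\theta^{\mu^j}\ \ (0\leqslant j\leqslant k)\quad\Longrightarrow\quad\|U_k\|\leqslant2r\theta^{\delta\mu^k}.\tag{14}$$

To see this, consider the function

$$\zeta\mapsto\mathrm e^{\delta\mu^k\zeta}\,U_k\Big(\big(\mathrm e^{-\mu^j\zeta}\theta^{-\mu^j}\xi_j\big)_{j=0}^k\Big).$$

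By Lemma 1 and absolute convergence it is bounded for $\operatorname{Re}\zeta\geqslant0$. Its norm is at most $2r$ on the imaginary axis, and hence on the half-plane by the Phragmén–Lindelöf principle. Taking $\zeta=\ln(1/\theta)$ gives (14).

Now let (5) hold with $0<\|u_0\|<r$; the case $u_0=0$ is trivial. Take $\theta=\|u_0\|/r$, $\xi_0=u_0$, and $\xi_{k+1}=u_{k+1}-\Psi(u_k)$, so that $U_k=u_k$. If the hypothesis of (14) holds up to $k$, then $D\delta\geqslant\mu$ gives

$$\|\xi_{k+1}\|\leqslant K(2r)^D\theta^{D\delta\mu^k}\leqslant r\theta^{\mu^{k+1}}.$$

By induction, (14) applies for all $k$. This proves (12), also in the original variables if $r$ is small enough. Applying (12) to a tail of the sequence gives the lower bound in (13).

For the upper bound, fix $j\geqslant0$ with $c_j<\infty$, where $c_0=1$. Some derivative of $\Psi^j$ of order $c_j$ is nonzero at the origin. Cauchy's estimate therefore provides $b>0$ such that

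$$\max_{\|y-a\|\leqslant t}\|\Psi^j(y)\|\geqslant b\,t^{c_j}$$

for all small $a$ and $t$. Given a small $u_k\neq0$, we can thus choose $u_{k+1}$ within distance $\|u_k\|^D$ of $\Psi(u_k)$ so that $j$ further exact steps give $\|u_{k+j+1}\|\geqslant b\|u_k\|^{Dc_j}$. Repeat this construction. The sequence satisfies (5), tends to zero because $\|\Psi(u)\|\leqslant\|u\|/2$, and has R-order at most $(Dc_j)^{1/(j+1)}$. Taking $j=0$ gives $R(D)\leqslant D$. If $\lambda<\infty$, letting $j\to\infty$ gives $R(D)\leqslant\lambda$. ∎

**Corollary 1** *Under Assumption 1, either $\Psi^n\equiv0$, or $\lambda<\infty$ and*

$$\lambda^{k-n+1}\leqslant c_k\leqslant\lambda^k,\qquad k=0,1,\cdots.$$

*Proof* Set $\xi_1=\cdots=\xi_k=0$ in Lemma 1 and use $p_n(\mu)\leqslant\mu^n$. This gives $c_k\geqslant\mu^{k-n+1}$. If $\lambda<\infty$, take $\mu=\lambda$. Otherwise take $k=n$ and let $\mu\to\infty$. The upper bound is contained in Definition 2. ∎

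We now return to Algorithm 1.

**Theorem 2** *Let $F$ satisfy the conditions stated with (1), and let $Q(0)$ have spectral radius less than one. Suppose that*

$$0<\sigma_k,\widetilde\sigma_k\leqslant\kappa\|F(u_k)\|^s$$

*for fixed $\kappa>0$ and $s\geqslant1$. Put $(\Psi,q)=(M,3)$ for MN-PAGSOR and $(\Psi,q)=(N,2)$ for Newton-PAGSOR. Let $\mu$ be the smaller of $\lambda(\Psi)$ and the root $t\geqslant q$ of*

$$(t-q)(1+t+\cdots+t^{n-1})=s-1.$$

*Then, for all sufficiently small $u_0$, the method is well defined, satisfies (12), and converges with R-order at least $\mu$.*

*Proof* Near the origin, $F'(u)$ and $\widetilde W(u)$ are nonsingular and $Q(u)$ has spectral radius less than one. Both inner iterations therefore terminate. Put $\phi_u(y)=y-F'(u)^{-1}F(y)$. Then

$$\phi_u(0)=0,\qquad\phi_u'(y)=O(\|u\|+\|y\|).$$

Hence $N(u)=\phi_u(u)=O(\|u\|^2)$ and $M(u)=\phi_u(N(u))=O(\|u\|^3)$. The two stopping tests give

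$$u_{k+1/2}=N(u_k)+O(\|u_k\|^{s+1})=O(\|u_k\|^2),$$

$$u_{k+1}=\phi_{u_k}(u_{k+1/2})+O(\|u_k\|^s\|u_{k+1/2}\|)=M(u_k)+O(\|u_k\|^{s+2}).$$

The iterates of either method thus remain near the origin and satisfy (5) with $D=s+q-1$. Theorem 1 and (6) complete the proof. ∎

## 4 Examples and Sharpness

The first example shows that Theorem 1 cannot be improved. The second shows that PAGSOR itself produces errors of the damaging kind. Both use a positive weight vector to compute an R-order, in the spirit of Schmidt's treatment of coupled sequences [17].

**Example 1** For integers $q\geqslant1$ and $E\geqslant\max\{q,2\}$, let

$$\Psi(x)=(x_1^{q-1}x_2,\ \cdots,\ x_1^{q-1}x_n,\ x_1^E).$$

Given $\mu\geqslant q$, put $w_j=p_j(\mu)/\mu$. Then $1=w_1\leqslant\cdots\leqslant w_n$ and $q-1+w_{j+1}=\mu w_j$. For $\mu=\mu_E$, give $x_j$ the weight $w_j$. The $j$th component of $\Psi^k$ is a monomial of weight $\mu^kw_j$, so $\lambda=\mu_E$.

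Next let $D\leqslant E$ be as in Theorem 1, take $\mu=\mu_D$, and set $u_k=(\theta^{\mu^kw_j})_{j=1}^n$ with $0<\theta<1$. Only the last component of $u_{k+1}-\Psi(u_k)$ can be nonzero, and it equals $\|u_k\|^D-\|u_k\|^E$. Thus (5) holds and the R-order is $\mu_D$. Consequently,

$$R(D)=\min\{\lambda,\mu_D\}$$

for every admissible $D$, and the threshold $D=p_n(\lambda)$ is exact. For $q=1$ we also have $c_{n-1}=1$, so the constant in Corollary 1 is optimal.

**Example 2** Let $n=2d\geqslant4$ and $j^*=n+1-j$. Define

$$f(z)=\sum_{j=1}^dz_jz_{j^*}+\sum_{j=1}^{d-1}z_{j+1}^2z_{j^*}+\frac13z_{d+1}^3.$$

The two sums symmetrize a triangular system by doubling its variables, a standard device (see [14]). The last term joins the two halves into one chain. Write $u=(a,\mathrm ib)$ with $a,b\in\mathbb C^d$, and set

$$z_j=2a_j+b_j,\qquad z_{j^*}=a_j-2b_j\qquad(1\leqslant j\leqslant d).$$

With $g(a,b)=f(z)$, our system is given by

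$$F(u)=(1+\mathrm i)\begin{pmatrix}g_a\\-\mathrm ig_b\end{pmatrix},\qquad F'(u)=(1+\mathrm i)\begin{pmatrix}g_{aa}&-\mathrm ig_{ab}\\-\mathrm ig_{ba}&-g_{bb}\end{pmatrix}.\tag{15}$$

It is quadratic and has a complex symmetric Jacobian matrix. At the origin $g_{aa}=4I$, $g_{ab}=-3I$, and $g_{bb}=-4I$. Hence

$$W(0)=\begin{pmatrix}4I&-3I\\-3I&4I\end{pmatrix},\qquad T(0)=\begin{pmatrix}4I&3I\\3I&4I\end{pmatrix}$$

are both positive definite. Up to a constant nonsingular matrix factor, $F(u)$ equals $z+G(z)$, where

$$G_j=z_{j+1}^2\ \ (j\leqslant d),\qquad G_j=2z_{j+1}z_{j^*}\ \ (d<j<n),\qquad G_n=0.$$

The maps (2) are affine invariant. In the variables $z$ they are

$$N=(I+G'(z))^{-1}G(z),\qquad M=(I+G'(z))^{-1}\big(G'(z)N-G(N)\big).\tag{16}$$

We run Algorithm 1 with

$$\alpha=\beta=\omega=1,\qquad\sigma_k=\widetilde\sigma_k=\|F(u_k)\|_2^s,\qquad s>1,\tag{17}$$

and stop each inner iteration at the first sweep that passes its test. Since $(\widetilde W^{-1}\widetilde T)^2=\frac9{16}I$ at the origin, the spectral radius of $Q(0)$ is $9/16$.

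Below, vectors are expressed in the coordinates $z$, and $A\asymp B$ means that $A/B$ lies between two positive constants.

**Lemma 2** *Let $z\neq0$ be real and sufficiently small, and suppose that an inner system at $z$ has a real exact solution $y\neq0$. Under (17), the error $\varepsilon$ of the computed solution is real and $\|\varepsilon\|=O(\|z\|^s\|y\|)$. There is a constant $\tau>0$ such that*

$$\max_{j>d}|y_j|+\|z\|^{1/2}\|y\|\leqslant\tau|y_1|\quad\Longrightarrow\quad|\varepsilon_n|\asymp\|z\|^s|y_1|.\tag{18}$$

*Proof* Real $z$ corresponds to $u\in\mathbb R^d\times\mathrm i\mathbb R^d$. At such a point, (15) shows that $\widetilde W$ is block diagonal and $\widetilde T$ is block off-diagonal. The iteration (4) stays in this real subspace, where it is block Gauss–Seidel for the Hessian of $g$. The bound on $\|\varepsilon\|$ follows from the stopping test.

On the subspace, $Q$ maps an error $(a,b)$ to $(S_1b,S_2b)$, with $S_1=\frac34I+O(\|z\|)$ and $S_2=-\frac9{16}I+O(\|z\|)$. Thus

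$$Q^l=(-9/16)^{l-1}\big(Q(0)+O(\|z\|^{1/2})\big),\qquad1\leqslant l\leqslant\|z\|^{-1/2}.$$

In the coordinates $z$, the map $Q(0)$ preserves each plane spanned by the unit vectors $e_j,e_{j^*}$, and

$$Q(0)e_j=\tfrac3{16}(e_j+2e_{j^*}),\qquad j\leqslant d.$$

For small $\tau$, the hypothesis of (18) therefore gives

$$\|Q^ly\|\asymp(9/16)^l\|y\|,\qquad|(Q^ly)_n|\asymp(9/16)^l|y_1|$$

throughout this range of $l$. The relative residual is comparable to $(9/16)^l$, and the forcing term is comparable to $\|z\|^s$. So the first successful sweep lies in this range and satisfies $(9/16)^l\asymp\|z\|^s$. Since $\varepsilon=-Q^ly$, (18) follows. ∎

**Theorem 3** *For the system (15) and the choices (17), the following statements hold.*

(i) *$N^n\equiv M^n\equiv0$ near the root. In particular, $\lambda(N)=\lambda(M)=\infty$.*

(ii) *There are starting points arbitrarily close to the root from which MN-PAGSOR has R-order $\mu>3$, where*

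$$(\mu-3)(1+\mu+\cdots+\mu^{n/2-1})(\mu/3)^{\lfloor n/4\rfloor}\leqslant s-1.\tag{19}$$

*In particular, $\mu\leqslant3+3^{1-n/2}(s-1)$.*

(iii) *There are starting points arbitrarily close to the root from which Newton-PAGSOR has R-order at most $1+\sqrt2\,(s+1)^{1/n}$.*

*Proof* (i) By (16),

$$N=G(z)-G'(z)N,\qquad M=G'(z)(N-M)-G(N),$$

and $N_n=M_n=0$. Suppose $z_{l+1}=\cdots=z_n=0$. For $l\leqslant j<n$, both $(G'(z)y)_j$ and $G_j(y)$ are multiples of $y_{j+1}$. Descending induction gives $N_j=M_j=0$ for $j\geqslant l$. Each exact step therefore annihilates one more trailing component.

(ii) *Choice of weights.* For $\mu\geqslant3$, put $w_d=w_{d+1}=1$ and define the remaining weights by

$$\mu w_j=w_{j+1}+2w_{j+2}\ \ (j<d),\qquad\mu w_j=w_{j+1}+2w_{j^*+1}\ \ (d<j<n).\tag{20}$$

The first recursion runs downwards and the second upwards. For $\mu>3$, induction gives

$$0<w_1<\cdots<w_d=1,\qquad w_{j+1}-w_j\geqslant\mu-3\ \ (d<j<n).\tag{21}$$

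For $2\leqslant l\leqslant d$, the first recursion reads $(\mu-3)w_{l-1}=w_l+2w_{l+1}-3w_{l-1}$. Hence

$$w_l-w_{l-1}\leqslant2w_{l+1}-w_l-w_{l-1}\leqslant(\mu-3)w_{l-1}<\mu-3.\tag{22}$$

Furthermore, $w_j\leqslant(3/\mu)w_{j+2}$ for $j<d$, and $w_{j+1}-1\geqslant\mu(w_j-1)+\mu-3$ for $d<j<n$. Therefore

$$w_1\leqslant(3/\mu)^{\lfloor d/2\rfloor},\qquad\mu w_n-2w_2-w_1\geqslant(\mu-3)(1+\mu+\cdots+\mu^{d-1}).\tag{23}$$

The continuous function $(\mu w_n-2w_2)/w_1$ equals one at $\mu=3$ and tends to infinity with $\mu$. We fix any $\mu>3$ for which

$$\mu w_n=sw_1+2w_2.\tag{24}$$

Then (23) gives (19). From (21), (22), and (24) we also obtain

$$(s+1)w_1+w_2=\mu w_n-(w_2-w_1)>\mu w_{n-1}>3w_2.\tag{25}$$

*The exact step.* Give $z_j$ the weight $w_j$. Then $\operatorname{wt}G_j>w_j$ for every $j$. Each term of $(G'(z)y)_j$ is obtained from the monomial $G_j$ by replacing one variable $z_l$ by $y_l$. Expanding the inverses in (16) in Neumann series therefore shows that, for $j<n$,

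$$N_j=G_j+\cdots,\qquad M_j=(G'G)_j+\cdots,$$

where the omitted terms have weights strictly greater than $\operatorname{wt}G_j$ and $\operatorname{wt}(G'G)_j$, respectively. Explicitly,

$$(G'G)_j=\begin{cases}2z_{j+1}z_{j+2}^2,&j<d,\\4z_dz_{d+1}z_{d+2},&j=d,\\2z_{j+1}z_{j^*+1}^2+4z_{j^*-1}z_{j^*}z_{j+2},&d<j<n,\end{cases}$$

with the last monomial absent for $j=n-1$. In each line the first monomial has weight $\mu w_j$, by (20) and $w_{d+2}=\mu-2$. The second monomial in the last line has greater weight, by (21) and (22). Thus, for $j<n$, the series $M_j$ has a unique monomial $m_j(z)$ of least weight, and this weight is $\mu w_j$.

*The inexact step.* Define

$$\Omega(L,\eta)=\{z\in\mathbb R^n:\ \mathrm e^{-(1+\eta)Lw_j}\leqslant|z_j|\leqslant\mathrm e^{-(1-\eta)Lw_j},\ 1\leqslant j\leqslant n\},$$

and write $O_t$ for a quantity that is $O(\mathrm e^{-(1-\eta)Lt})$ on this set. A convergent series of weight $t$ is $O_t$. A product of nonnegative powers of the $|z_j|$ with weight $t$ lies between $\mathrm e^{-(1+\eta)Lt}$ and $\mathrm e^{-(1-\eta)Lt}$.

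Only finitely many strict inequalities $t'>t$ between weights are used below. We can therefore fix $\eta_0>0$ so that, for each of them, $O_{t'}$ is negligible against such a product of weight $t$ as $L\to\infty$, uniformly for $\eta\leqslant\eta_0$.

Let $z\in\Omega(L,\eta)$, so that $\|z\|\asymp|z_1|$. Step 1 produces a real vector $v=N(z)+\varepsilon$ with $\varepsilon=O_{(s+1)w_1}$. By (25), $(s+1)w_1>2w_2$. Hence

$$v=O_{2w_2},\qquad v_1=(1+o(1))z_2^2,\qquad v_j=o(z_2^2)\quad(j>d).$$

The exact solution in Step 2 is $y=-v+O(\|z\|\|v\|)$, which satisfies the hypothesis of (18) for large $L$. By Lemma 2 and (24), the second inner error obeys

$$\widetilde\varepsilon=O_{\mu w_n},\qquad|\widetilde\varepsilon_n|\asymp|z_1|^sz_2^2.$$

The next iterate is $z^+=\phi_z(v)+\widetilde\varepsilon$, where $\phi_z(x)=x-(I+G'(z))^{-1}(x+G(x))$. The last component of $\phi_z$ vanishes, so $z_n^+=\widetilde\varepsilon_n$. Since $G$ does not involve $z_1$, the derivative

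$$\phi_z'(x)=(I+G'(z))^{-1}(G'(z)-G'(x))$$

is $O_{w_2}$ on the segment from $N(z)$ to $v$. Consequently,

$$z^+=M(z)+O_{(s+1)w_1+w_2}+O_{\mu w_n}.$$

By (21) and (25), both remainders are negligible against $m_j(z)$ for every $j<n$. We have proved that

$$|z_j^+|\asymp|m_j(z)|\quad(j<n),\qquad|z_n^+|\asymp|z_1|^sz_2^2.$$

The right-hand side for index $j$ has weight $\mu w_j$. Hence $z^+\in\Omega(\mu L,\eta+C/L)$ for a constant $C$.

Start in $\Omega(L,\eta_0/2)$, with $L$ so large that $\sum_{k\geqslant0}C/(\mu^kL)\leqslant\eta_0/2$. The $k$th iterate then lies in $\Omega(\mu^kL,\eta_0)$ for every $k$, and the R-order is exactly $\mu$.

(iii) For $\mu\geqslant2$, take instead

$$w_1=1,\qquad w_{j+1}=\mu w_j/2\ \ (j\leqslant d),\qquad w_{j+1}=\mu w_j-w_{j^*}\ \ (d<j<n).$$

These weights increase strictly when $\mu>2$, and $\operatorname{wt}G_j=\mu w_j$ for $j<n$. The quantity $\mu w_n$ equals two at $\mu=2$ and satisfies

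$$\mu w_n\geqslant\mu(\mu/2)^d(\mu-1)^{d-1}\geqslant2^{-d}(\mu-1)^n.$$

We can thus choose $\mu>2$ with $\mu w_n=s+1$, and then $\mu\leqslant1+\sqrt2\,(s+1)^{1/n}$.

On the corresponding set $\Omega(L,\eta)$, the exact correction $N(z)-z$ satisfies the hypothesis of (18). Therefore $|z_j^+|\asymp|G_j(z)|$ for $j<n$, and $|z_n^+|\asymp|z_1|^{s+1}$. The final argument of (ii) gives R-order $\mu$. ∎

Table 1 illustrates the results for the target order four. Its entries are exact evaluations of (3), (20), and (24). For instance, in four unknowns the forcing terms $\|F(u_k)\|_2^8$ can give order four, although $\min\{\lambda,s+2\}=10$.

**Table 1** Forcing exponents $s$ associated with R-order four of MN-PAGSOR

| | $n=4$ | $n=6$ | $n=8$ |
|---|---|---|---|
| Suggested by $\min\{\lambda,s+2\}$ | 2 | 2 | 2 |
| Gives orbits of order exactly four in Example 2 | 8 | $360/11$ | $5672/35$ |
| Sufficient whenever $\lambda\geqslant4$ (Theorem 2) | 86 | 1366 | 21846 |

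## 5 Conclusion

A holomorphic iteration in $n$ variables with one-step order at least $q$ and finite asymptotic order $\lambda>1$ keeps R-order at least $\lambda$ under errors $O(\|u_k\|^D)$ as soon as

$$D\geqslant q+(\lambda-q)(1+\lambda+\cdots+\lambda^{n-1}).$$

This threshold is attained in every dimension. It gives explicit forcing terms for MN-PAGSOR, and Example 2 shows that no forcing exponent independent of $n$ guarantees any fixed order above three, even when the exact method terminates finitely.

For fixed even $n\geqslant4$ and complex symmetric systems on which the exact method terminates finitely, the worst R-order of Newton-PAGSOR grows like $s^{1/n}$ as $s\to\infty$. For MN-PAGSOR we have shown only that it lies between constant multiples of $s^{1/n}$ and $s^{1/\lfloor3n/4\rfloor}$. Whether symmetry improves the exponent for the two-step method remains open. Our analysis also requires holomorphy at the root, so it does not cover a root at a branch point, as occurs for the nonlinearity $u^{4/3}$ in [13].
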